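# Optimal Secure Estimation in Large Sensor Networks: The Median Plus a Periodic Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random state is measured by $m$ sensors, and an attacker who sees the state and all readings replaces $l$ of the readings. Mo and Sinopoli reduced the search for the estimator of least expected worst-case cost to an optimization over $\binom{m}{2l}$ unknown functions. We solve this problem in the limit $m\to\infty$, $l/m\to\varepsilon\in(0,1/2)$, for a scalar state with a log-concave prior, independent symmetric unimodal noises with a mild moment bound, and a symmetric convex cost of polynomial growth. The median of the readings plus a *periodic* function of that median is asymptotically optimal among all estimators. For a Gaussian prior and squared error, the correction is a clipped Jacobi elliptic function. If the noises are also i.i.d. Gaussian, the resulting formula for the optimal cost is asymptotically exact whenever $\sqrt m\ll l<m/2$. For a stationary Gaussian process over a subexponential horizon, with an attacked set that may change over time, no filter or smoother asymptotically beats this memoryless rule. Finally, the same formula gives the limiting cost of estimating a generic linear functional of a Gaussian vector state, for finitely many types of linear Gaussian sensors and sufficiently small $\varepsilon$.

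## I. Introduction

An estimator in a networked control system can draw on its sensors and on a statistical model of the state. Without an attacker, the posterior mean combines the two, and in the Gaussian case it is linear. A basic question of secure estimation is what replaces this rule when some sensors lie.

Mo and Sinopoli [1] gave the question a precise form. The state and the noises are random, while the attack is the worst one for each realization. They showed that for $l<m/2$ an optimal estimator can be assembled from local estimators that each ignore $2l$ sensors. The local estimators themselves, and hence the optimal cost, were left as the solution of an infinite-dimensional program. For three Gaussian sensors, a numerical search returned linear functions, and finding the true optimum was posed as an open problem.

We determine the optimal cost and an optimal estimator for large networks. The noise laws and the attack budget enter through one number $b$, the radius within which $2l$ of the noises fall on average. For a log-concave prior, the estimator
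$$\hat x=M+h(M),\qquad M=\text{median of the readings},\qquad h(t+2b)=-h(t),$$
is asymptotically optimal for a suitable $1$-Lipschitz function $h$. It takes $O(m)$ operations once $h$ is known.

The prior is therefore used in an unexpected way. The estimate is never pulled more than $b$ toward the prior mean, and half of the correction's period may push it away from that mean. The prior matters only through its reduction modulo $4b$. For a Gaussian prior of variance $s^2$ and squared error, $h$ has a closed form, and its relative gain over the plain median is about $2e^{-\pi^2s^2/(4b^2)}$ when $b\ll s$. The formula also covers $m=2l+1\to\infty$, where the linear rules suggested by [1] turn out to be suboptimal when $b/s$ is held fixed. Section V extends the solution to Gaussian processes and to linear functionals of Gaussian vectors, under the conditions stated there.

### Related Work

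Later work on secure estimation uses other criteria. Mo and Murray [2] minimize the worst-case error under bounded noise. Ren et al. [3] optimize the decay rate of the error probability for a fixed set of sensors observed over a long time. Mishra et al. [4] bound the error by that of Kalman filters built on subsets of sensors, and Chen et al. [5] study filtering with corrupted time steps.

In robust statistics, the minimax bias property of the median is due to Huber [6]. Two-point lower bounds and minimum distance estimators, both used below, are classical [7], [8]. Recent results for the attacker considered here give minimax rates up to constant factors [9], [10]. These works take a worst case over the state, so they do not address how a prior should be used.

Our limiting problem is a form of adversarially robust regression. For binary classification, the optimal adversarial risk is known through couplings of confusable points [11], [12], and our lower bound starts from the same idea. For continuous losses, [12] gives bounds, while the analyses in [13], [14] are confined to linear predictors. The periodic class that we arrive at is known in metric geometry as the tight span of a circle [15], [16]. To our knowledge, its optimality for estimation (Theorem 2) and the resulting formulas are new.

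Section II states the model. Section III proves the main theorem, and Section IV solves the Gaussian case. Section V treats dynamic and vector states. Section VI gives numerical values, and Section VII concludes.

## II. Problem Formulation

The sensors measure $y_i=x+v_i$, $i=1,\dots,m$. The estimator receives any $z\in\mathbb R^m$ that differs from $y$ in at most $l$ entries. For a Borel function $f:\mathbb R^m\to\mathbb R$, define
$$R_f\triangleq\sup_{\|z-y\|_0\le l}|f(z)-x|,\qquad \mathcal C(f)\triangleq\mathbb E\,c(R_f),\qquad \mathcal C^*\triangleq\inf_f\mathcal C(f).$$
This is the criterion of [1]. The supremum is universally measurable, so the expectation is defined. The cost $c:[0,\infty)\to[0,\infty)$ is convex, has $c(0)=0$, and grows at most polynomially.

*Assumption 1:* The state $x$ has a log-concave density $p$.

*Assumption 2:* The noises are independent of each other and of the state. Each has an even density that is nonincreasing on $[0,\infty)$, and $\sup_i\mathbb E|v_i|^\gamma<\infty$ for some $\gamma>0$.

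*Assumption 3:* As $m\to\infty$, we have $l/m\to\varepsilon\in(0,1/2)$ and $m^{-1}\sum_{i\le m}P(|v_i|\le t)\to F(t)$ for every $t\geq 0$. There is $b>0$ such that $F(t)<2\varepsilon$ for $t<b$ and $F(t)>2\varepsilon$ for $t>b$.

For identical sensors, $b$ is the unique solution of $P(|v_1|\le b)=2\varepsilon$. We write $\mathrm{Med}$ for the sample median, averaging the two middle entries when $m$ is even.

*Definition 1:* Let $\mathcal H_b$ be the set of $1$-Lipschitz functions $h$ with $h(t+2b)=-h(t)$ for all $t$. Let
$$\mathcal T_b\triangleq\{b+h(\cdot+b):h\in\mathcal H_b\},\qquad V(b)\triangleq\min_{r\in\mathcal T_b}\mathbb E\,c(r(x)).\tag{1}$$

Equivalently, $\mathcal T_b$ consists of the $1$-Lipschitz functions with $r(x)+r(x+2b)=2b$. They have period $4b$ and take values in $[0,2b]$. The minimum exists by the Arzelà–Ascoli theorem.

*Definition 2:* Let $\mathcal R_b$ be the set of Lebesgue measurable $r:\mathbb R\to[0,\infty]$ such that
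$$r(x)+r(x')\ge|x-x'|\quad\text{whenever }|x-x'|\le 2b.\tag{2}$$

Condition (2) says that one estimate cannot be close to two states that the attacker can make indistinguishable.

## III. Optimal Estimator Design for Log-Concave Priors

*Theorem 1:* Under Assumptions 1–3, let $r^*=b+h^*(\cdot+b)$ attain the minimum in (1), and put
$$f^*(z)\triangleq\mathrm{Med}(z)+h^*(\mathrm{Med}(z)).\tag{3}$$
Then $\lim_{m\to\infty}\mathcal C^*=\lim_{m\to\infty}\mathcal C(f^*)=V(b)$.

The main step is to show that a problem with no built-in periodicity has a periodic solution.

*Theorem 2:* Under Assumption 1, for every $b>0$, we have $\mathcal T_b\subseteq\mathcal R_b$ and
$$\min_{r\in\mathcal R_b}\mathbb E\,c(r(x))=V(b).$$

The proof of Theorem 2 rests on two lemmas, each of which uses log-concavity in a different way.

*Lemma 1:* Let $p$ be log-concave and everywhere positive, let $r\in\mathcal R_b$, and let $\delta>0$. There is a $1$-Lipschitz $\tilde r:\mathbb R\to[0,2b]$ such that
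$$\tilde r(x)+\tilde r(x+2b)\ge 2b\quad\text{for all }x,\tag{4}$$
and $\mathbb E\,c(\tilde r(x))\le\mathbb E\,c(r(x))+\delta$.

*Proof:* Truncation at $2b$ preserves (2), so assume $r\le2b$. We proceed in four steps.

1\) *A monotone rule.* Put $g(t)=\sup_{x\le t+b}(x-r(x))$. This function is nondecreasing, and $u(t)\triangleq g(t)-t$ lies in $[-b,b]$.

Suppose $|t-x|\le b$. Then $g(t)\ge x-r(x)$. Also, every $x'\le t+b$ satisfies $x'-r(x')\le x+r(x)$, trivially if $x'\le x$ and by (2) otherwise. Hence $|g(t)-x|\le r(x)$. Taking $t=x\pm b$ gives
$$\rho(x)\triangleq b+\max\{u(x+b),-u(x-b)\}\le r(x).$$

2\) *Discretization.* Let $\eta=b/N$ for a positive integer $N$, and put $x_j=\theta+j\eta$ and $p_j=p(x_j)$. Averaging over $\theta\in[0,\eta)$ shows that some $\theta$ satisfies $\eta\sum_jp_jc(\rho(x_j))\le\mathbb E\,c(r(x))$.

Consider the sequences $(u_j)\in[-b,b]^{\mathbb Z}$ with $u_{j+1}-u_j\ge-\eta$ for all $j$. Over this set, minimize
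$$J=\eta\sum_jp_j\,c\big(b+\max\{u_{j+N},-u_{j-N}\}\big)+\eta^2\sum_j(p_{j-N}+p_{j+N})u_j^2 .$$
The set is compact in the product topology and $J$ is continuous, so there is a minimizer $(u_j)$. The sequence $(u(x_j))$ is feasible and $\eta\sum_j p_j\le1+\eta\max p$. Thus the minimum is at most $\mathbb E\,c(r(x))+O(\eta)$, with a constant depending only on $p$ and $b$.

3\) *The minimizer satisfies $u_{j+1}-u_j\le\eta$.* Put $\mu_j=p_{j-N}/(p_{j-N}+p_{j+N})$. By log-concavity, $\mu_j$ is nondecreasing in $j$. As a function of the $j$th variable $t$ alone, $J$ is a constant plus a positive multiple of
$$\psi_j(t)=\mu_j\,c(b+\max\{t,-u_{j-2N}\})+(1-\mu_j)\,c(b+\max\{-t,u_{j+2N}\})+\eta t^2 .$$
Suppose that $u_{j+1}-u_j>\eta$. A small increase of $u_j$ is then feasible, and so is a small decrease of $u_{j+1}$. Optimality gives the following signs for the right derivative of $\psi_j$ at $u_j$ and the left derivative of $\psi_{j+1}$ at $u_{j+1}$:
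$$\mu_jA-(1-\mu_j)B+2\eta u_j\ \ge\ 0\ \ge\ \mu_{j+1}A'-(1-\mu_{j+1})B'+2\eta u_{j+1}.\tag{5}$$
Here, with $c'_\pm$ denoting one-sided derivatives,
$$\begin{aligned}A&=c'_+(b+u_j)\,\mathbf 1\{u_j+u_{j-2N}\ge0\},& A'&=c'_-(b+u_{j+1})\,\mathbf 1\{u_{j+1}+u_{j+1-2N}>0\},\\ B&=c'_-(b-u_j)\,\mathbf 1\{u_j+u_{j+2N}<0\},& B'&=c'_+(b-u_{j+1})\,\mathbf 1\{u_{j+1}+u_{j+1+2N}\le0\}.\end{aligned}$$
Every increment of the sequence is at least $-\eta$, so
$$u_{j+1}+u_{j+1\pm2N}>u_j+u_{j\pm2N}.$$
Together with the convexity of $c$, this gives $0\le A\le A'$ and $0\le B'\le B$. Since $\mu_j\le\mu_{j+1}$ and $u_j<u_{j+1}$, the left side of (5) is strictly smaller than the right side. This is a contradiction.

4\) *Interpolation.* Let $\tilde r$ be the piecewise linear function with $\tilde r(x_j)=b+\max\{u_{j+N},-u_{j-N}\}$. By Step 3 it is $1$-Lipschitz. Moreover,
$$\tilde r(x_j)+\tilde r(x_{j+2N})\ge(b+u_{j+N})+(b-u_{j+N})=2b,$$
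which gives (4) by interpolation. The density $p$ is bounded and unimodal, so the total variation of $p\cdot c(\tilde r)$ is bounded independently of $N$. Its integral therefore differs from its Riemann sum by $O(\eta)$. Hence $\mathbb E\,c(\tilde r(x))\le\mathbb E\,c(r(x))+O(\eta)$, and we take $N$ large. ∎

*Lemma 2:* Let $p$ be log-concave and everywhere positive. If $\tilde r:\mathbb R\to[0,2b]$ is $1$-Lipschitz and satisfies (4), then $\mathbb E\,c(\tilde r(x))\ge V(b)$.

*Proof:* Define
$$\bar p(x)=\sum_{j\in\mathbb Z}p(x+4bj),\qquad\Psi(x)=\frac1{\bar p(x)}\sum_{j\le0}p(x+4bj).$$
Since $p$ has exponential tails, $\Psi$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For $x<x'$ and $i\le0<j$, log-concavity gives
$$p(x'+4bj)\,p(x+4bi)\le p(x+4bj)\,p(x'+4bi).$$
Summing over $i$ and $j$ shows that $\Psi$ is nondecreasing, so it is a distribution function. Since $p(x)=\bar p(x)[\Psi(x)-\Psi(x-4b)]$, Fubini's theorem yields
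$$\mathbb E\,c(\tilde r(x))=\int\left[\int_t^{t+4b}c(\tilde r(x))\,\bar p(x)\,dx\right]d\Psi(t).\tag{6}$$
It suffices to bound each inner integral below by $V(b)$.

Fix $I=[t,t+4b)$, and let $d_b$ be the distance on the circle $\mathbb R/4b\mathbb Z$. For $x\le x'$ in $I$, (4) and the Lipschitz property give
$$\tilde r(x)+\tilde r(x')\ge2b-|x'-x-2b|=d_b(x,x').\tag{7}$$
Put $w(x)=\inf_{x'\in I}[\tilde r(x')+d_b(x,x')]$. This function is $1$-Lipschitz, has period $4b$, and is at most $\tilde r$ on $I$. By (7) and the triangle inequality, $w(x)+w(x+2b)\ge2b$. Therefore
$$r_t(x)\triangleq b+\tfrac12[w(x)-w(x+2b)]$$
belongs to $\mathcal T_b$ and satisfies $r_t\le w\le\tilde r$ on $I$. The inner integral in (6) is thus at least $\int_Ic(r_t)\bar p=\mathbb E\,c(r_t(x))\ge V(b)$. ∎

*Proof of Theorem 2:* The computation in (7) shows that $\mathcal T_b\subseteq\mathcal R_b$. For positive $p$, Lemmas 1 and 2 give $\mathbb E\,c(r(x))\ge V(b)$ for all $r\in\mathcal R_b$.

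For general $p$, truncate $r$ at $2b$ and convolve $p$ with a narrow Gaussian. The resulting density $p'$ is positive and log-concave. Replacing $p$ by $p'$ changes each side of the inequality by at most $c(2b)\|p-p'\|_1$, which tends to zero with the width of the Gaussian. ∎

*Remark 1:* Log-concavity cannot simply be dropped. If the prior is concentrated near $0$ and $3b$, some members of $\mathcal R_b$ are nearly zero on its support. Every $r\in\mathcal T_b$, however, has $r(0)+r(3b)\ge b$.

The next two lemmas connect Theorem 2 to the sensor network. The first is stated for a general observation model, because Section V uses it again.

*Lemma 3:* Let $x$ satisfy Assumption 1, and let $b'>0$ and $\beta\in(0,1]$. Suppose that for any two states at distance at most $2b'$, the corresponding data can be coupled so that, with probability at least $\beta$, admissible attacks turn both into the same $z$. Then for every $f$ the function $r_f(x)\triangleq\mathbb E[R_f\mid x]$ satisfies $r_f/\beta\in\mathcal R_{b'}$, and
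$$\mathcal C(f)\ge V(b')-2b'(1-\beta)L,\tag{8}$$
where $L$ is a Lipschitz constant of $c$ on $[0,2b']$. For $c(e)=e^2$, we also have $\mathcal C(f)\ge\beta^2V(b')$.

Under Assumption 2, one may take $\beta=P(\#\{i:|v_i|\le b'\}\le2l)$ whenever this is positive.

*Proof:* When both data sets can be turned into $z$, the two worst-case errors add up to at least $|f(z)-x|+|f(z)-x'|\ge|x-x'|$. Taking expectations gives $r_f/\beta\in\mathcal R_{b'}$. By Jensen's inequality, $\mathcal C(f)\ge\mathbb E\,c(r_f(x))$. With $r=\min\{r_f/\beta,2b'\}$ we have
$$c(r_f)\ge c(\beta r)\ge c(r)-2b'(1-\beta)L.$$
Both bounds now follow from Theorem 2.

Under Assumption 2, the total variation distance between $x+v_i$ and $x'+v_i$ equals $P(|v_i|\le|x-x'|/2)$. Use a maximal coupling for each sensor, independently. The number of disagreements is stochastically at most $\#\{i:|v_i|\le b'\}$. Two vectors that disagree in at most $2l$ entries can be made equal by changing at most $l$ entries of each. ∎

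*Lemma 4:* Let Assumption 2 hold, let $n=m-2l>0$, and put $N_t=\#\{i:v_i>t\}$. There is a random variable $W$, depending only on the noises, such that $P(W>t)\le2P(N_t\ge n/2)$ and the following holds. For any $b>0$ and $h\in\mathcal H_b$, the estimator $f=\mathrm{Med}+h(\mathrm{Med})$ satisfies
$$R_f\le b+h(x+b)+2(W-b)_+.\tag{9}$$

*Proof:* Let $j=\lceil m/2\rceil-l\ge n/2$. Let $W$ be the maximum of the $j$th largest $v_i$ and the $j$th largest $-v_i$. The tail bound follows by symmetry.

If $\mathrm{Med}(z)>x+t$, then at least $\lceil m/2\rceil$ entries of $z$ exceed $x+t$, so at least $j$ noises exceed $t$. The same argument applies from below. Hence $|\mathrm{Med}(z)-x|\le W$.

The function $g(t)=t+h(t)$ is nondecreasing and $2$-Lipschitz, and $g(x\pm b)=x\pm[b+h(x+b)]$. This proves (9). ∎

*Proof of Theorem 1:* For $t>b$,
$$\mathbb EN_t/m\to(1-F(t))/2<(1-2\varepsilon)/2=\lim n/(2m).$$
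Thus $(W-b)_+\to0$ in probability. Put $M_\gamma=\sup_i\mathbb E|v_i|^\gamma$. For $t^\gamma\ge M_\gamma$, a union bound over subsets gives
$$P(N_t\ge n/2)\le2^m(M_\gamma t^{-\gamma})^{n/2}.$$
Since $n/m$ stays away from zero, each moment of $(W-b)_+$ is bounded for large $m$. By (9) and uniform integrability, $\limsup\mathcal C(f^*)\le V(b)$.

For $b'<b$, the law of large numbers gives $\beta\to1$ in Lemma 3, so $\liminf\mathcal C^*\ge V(b')$. It remains to let $b'\uparrow b$. If $r\in\mathcal T_{b'}$ and $\lambda=b'/b$, then $\lambda^{-1}r(\lambda\,\cdot)\in\mathcal T_b$, and
$$|\lambda^{-1}r(\lambda x)-r(x)|\le(1-\lambda)(2b+|x|).$$
Hence $V(b')\ge V(b)-O(1-\lambda)$. ∎

For squared error, the periodic behavior is also necessary.

*Corollary 1:* Under Assumptions 1–3 with $c(e)=e^2$, every sequence of estimators with $\mathcal C(f_m)\to V(b)$ satisfies $\mathbb E[R_{f_m}\mid x]\to r^*(x)$ in $L^2(p)$.

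*Proof:* By Theorem 2, the minimizer $r^*_{b'}$ for radius $b'$ is the element of least $L^2(p)$ norm in the convex set $\mathcal R_{b'}$. Therefore
$$\|r-r^*_{b'}\|^2\le\|r\|^2-V(b')\quad\text{for all }r\in\mathcal R_{b'}.\tag{10}$$
For $b'<b$, apply (10) to $r_{f_m}/\beta$ and to $r^*\in\mathcal R_b\subseteq\mathcal R_{b'}$. This gives $\limsup\|r_{f_m}-r^*\|\le2\sqrt{V(b)-V(b')}$. Now let $b'\uparrow b$. ∎

## IV. The Gaussian Case

Let $x\sim\mathcal N(0,s^2)$. For squared error, we write $V(b,s)$ for $V(b)$. Set $q=\exp(-\pi^2s^2/(2b^2))$ and
$$\theta_2(\zeta)=\sum_{j\in\mathbb Z}q^{(j+1/2)^2}\cos((2j+1)\zeta),\qquad\theta_3(\zeta)=\sum_{j\in\mathbb Z}q^{j^2}\cos(2j\zeta).$$
Let $k=\theta_2(0)^2/\theta_3(0)^2$ and $K=\frac\pi2\theta_3(0)^2$. We use the following facts about the Jacobi elliptic functions of modulus $k$ [17, Ch. 22]:
$$\theta_2(\zeta)/\theta_3(\zeta)=\sqrt k\,\mathrm{sn}(K+2K\zeta/\pi).$$
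The function $\mathrm{sn}$ is odd and satisfies $\mathrm{sn}(t+2K)=-\mathrm{sn}(t)$. Its derivative $\mathrm{cn}\cdot\mathrm{dn}$ decreases from $1$ to $0$ on $[0,K]$.

Finally, let $\Lambda\in\mathcal H_b$ be the triangle wave with $\Lambda(t)=t$ on $[-b,b]$.

*Theorem 3:* For squared error, the minimum in (1) is attained by
$$h^*(t)=-\mathrm{Med}\Big(0,\ \Lambda(t),\ b\sqrt k\,\mathrm{sn}(Kt/b)\Big),\tag{11}$$
whose Lipschitz constant is $\kappa\triangleq\min\{1,\sqrt kK\}$. If $\sqrt kK\le1$, then $h^*(t)=-b\sqrt k\,\mathrm{sn}(Kt/b)$ and
$$V(b,s)=b^2\left[1-\frac1\pi\int_0^\pi\frac{\theta_2(\zeta)^2}{\theta_3(\zeta)}\,d\zeta\right].\tag{12}$$
In particular, as $b/s\to0$,
$$V(b,s)=b^2\left[1-(2+o(1))\,e^{-\pi^2s^2/(4b^2)}\right].\tag{13}$$
For absolute error, the minimum is attained by $h^*=-\Lambda$, and $V(b)=\mathbb E\,\mathrm{dist}(x,4b\mathbb Z)$.

*Proof:* The class $\mathcal T_b$ is convex and invariant under reflection, so we may restrict to even $r$. Then $r(b)=r(-b)=b$, and the Lipschitz property gives $r(x)\ge|x|$ on $[-b,b]$.

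Put $P_0=\bar p(x)$ and $P_1=\bar p(x+2b)$. Then
$$\mathbb E\,c(r(x))=\int_{-b}^b\big[P_0\,c(r(x))+P_1\,c(2b-r(x))\big]dx.\tag{14}$$
With $\zeta=\pi x/(2b)$, Poisson summation gives
$$P_0+P_1=\frac{\theta_3(\zeta)}{2b},\qquad P_0-P_1=\frac{\theta_2(\zeta)}{2b}.$$
For squared error, the integrand in (14) is a convex quadratic in $r(x)$, with vertex at $2bP_1/(P_0+P_1)=b(1-\theta_2/\theta_3)$. Subject to $r(x)\ge|x|$, it is minimized by
$$r^*(x)=\max\Big\{|x|,\ b-b\sqrt k\,\mathrm{sn}(K+Kx/b)\Big\},\qquad|x|\le b.\tag{15}$$
This equals $b+h^*(x+b)$ for the function in (11).

It remains to check that $h^*\in\mathcal H_b$. It is odd and changes sign under a shift by $2b$. On $[0,b]$, the function $-h^*(t)=\min\{t,b\sqrt k\,\mathrm{sn}(Kt/b)\}$ is concave and nondecreasing, with initial slope $\kappa$. Hence $h^*$ is $\kappa$-Lipschitz.

If $\sqrt kK\le1$, the constraint is inactive. The minimum of the integrand is then $b^2[P_0+P_1-(P_0-P_1)^2/(P_0+P_1)]$, which gives (12). The expansions $\theta_2=2q^{1/4}(\cos\zeta+O(q^2))$ and $\theta_3=1+O(q)$ give (13).

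For absolute error, the integrand in (14) has slope $P_0-P_1\ge0$ in $r(x)$, so $r(x)=|x|$ is optimal on $[-b,b]$. ∎

*Remark 2:* The attacker links each state to its two neighbors in the lattice $x+2b\mathbb Z$. The estimator can lower its error on the even sites only by raising it on the odd sites. The prior masses of these two sublattices are proportional to $P_0$ and $P_1$, and their imbalance is all that the estimator can exploit.

With Gaussian noise, the formula stays accurate up to the last admissible value of $l$. Let $\Phi$ denote the standard normal distribution function.

*Theorem 4:* Let the $v_i$ be i.i.d. $\mathcal N(0,\sigma^2)$, independent of $x\sim\mathcal N(0,s^2)$, and let $c(e)=e^2$. Let $l$, $s$ and $\sigma$ depend on $m$ in any way such that $l<m/2$ and $l/\sqrt m\to\infty$. Put $b=\sigma\Phi^{-1}(1/2+l/m)$. Then
$$\mathcal C^*/V(b,s)\to1.$$
If $b/s$ stays bounded, the estimator given by (3) and (11) also satisfies $\mathcal C(f^*)/V(b,s)\to1$.

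*Proof:* Scaling gives $V(\lambda b,\lambda s)=\lambda^2V(b,s)$. Also, $V(b,s)$ is nondecreasing in $s$, because $\mathcal T_b$ is translation invariant and a wider Gaussian is a mixture of translates of a narrower one. By (15),
$$V(b,s)\ge\mathbb E[x^2\mathbf 1\{|x|\le b\}].\tag{16}$$
Normalize $\sigma=1$ and put $Q=1-\Phi$, so that $mQ(b)=n/2$. Fix $\lambda\in(0,1)$ and let $\beta$ be as in Lemma 3, with $b'=\lambda b$. We claim that
$$\beta\to1,\qquad\mathbb E(W-b)_+^2=o(b^2).\tag{17}$$
Since $\beta=P(\#\{i:|v_i|>\lambda b\}\ge n)$, Chebyshev's inequality gives
$$1-\beta\le\frac{Q(\lambda b)}{2m[Q(\lambda b)-Q(b)]^2}.\tag{18}$$
Passing to subsequences, it suffices to treat two cases.

1\) *$b$ is bounded.* The normal density is at least some $\omega>0$ on $[0,b+1]$, and $mb^2\ge2\pi l^2/m\to\infty$. Hence (18) tends to zero. The probability $P(N_t\ge n/2)$ is at most $\exp(-2m\omega^2(t-b)^2)$ for $b\le t\le b+1$, by Hoeffding's inequality. For $t>b+1$ it is at most $Q(t)/(m\omega^2)$, by Chebyshev's inequality. Integrating gives $\mathbb E(W-b)_+^2=O(1/m)=o(b^2)$.

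2\) *$b\to\infty$.* Recall that $Q(t+u)\le e^{-tu}Q(t)$ for $t,u\ge0$. Thus $Q(b)/Q(\lambda b)\to0$. Since $2mQ(b)=n\ge1$, also $mQ(\lambda b)\to\infty$, and (18) tends to zero. Markov's inequality gives $P(W>b+u)\le2e^{-bu}$, so $\mathbb E(W-b)_+^2\le4/b^2$.

This proves (17). Lemma 3 now gives
$$\mathcal C^*\ge\beta^2V(\lambda b,s)\ge\beta^2\lambda^2V(b,s),$$
and we let $\lambda\uparrow1$. Lemma 4 gives $\sqrt{\mathcal C(f^*)}\le\sqrt{V(b,s)}+o(b)$. If $b/s$ is bounded, then $V(b,s)/b^2$ is bounded away from zero by scaling, monotonicity and (16), which proves the upper bound. If $b/s\to\infty$, the estimator $f=0$ has cost $s^2$, and (16) gives $V(b,s)\ge(1-o(1))s^2$. Subsequences again cover the general case. ∎

For $m=2l+1$, [1, Theorem 6] shows that an optimal estimator has the form $\mathrm{Med}(\tau_1(z_1),\dots,\tau_m(z_m))$. We can now identify suitable $\tau_i$ for large $m$.

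*Corollary 2:* In Theorem 4, let $m=2l+1\to\infty$ with $b/s$ fixed. The choice $\tau_i(t)=t+h^*(t)$ is asymptotically optimal. The best linear choice $\tau_i(t)=at$ has a cost whose ratio to $\mathcal C^*$ stays bounded away from $1$.

*Proof:* The nondecreasing function $t+h^*(t)$ commutes with the median of an odd number of entries, so the first claim follows from Theorem 4.

Normalize $b=1$. The attacker can move the median to $x+\max_iv_i$ or to $x+\min_iv_i$, and these extreme noises tend to $\pm1$ in probability. Therefore, uniformly in $a$,
$$\mathcal C(a\,\mathrm{Med})\ge(1-o(1))\,\mathbb E\,\ell_a(x)^2,\qquad\ell_a(x)\triangleq|1-a||x|+|a|.$$
The function $\ell_a$ is the worst-case error of $t\mapsto at$ over $|t-x|\le1$, so $\ell_a\in\mathcal R_1$. It differs from $r^*$, which is bounded and nonconstant. By (10), $\mathbb E\,\ell_a(x)^2>V(1,s)$ for every $a$, and the minimum over $a$ is attained. ∎

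## V. Dynamic and Vector States

### A. Gaussian Processes

Let $x_1,\dots,x_T$ be jointly Gaussian with mean zero and common variance $s^2$, for example a segment of a stationary Gauss–Markov process. The readings are $y_{i,t}=x_t+v_{i,t}$. The noise vectors are i.i.d. over time and independent of the states.

The attacker sees everything and may replace $l$ readings at each time, on a set that may change. The estimator uses all received data to estimate one state $x_{t_0}$, and $\mathcal C^*$ is the least expected worst-case cost at that time.

*Theorem 5:* Suppose that Assumptions 2 and 3 hold and $\log T=o(m)$. Then $\mathcal C^*\to V(b)$, computed for the prior $\mathcal N(0,s^2)$. The limit is attained by applying (3) to the readings at time $t_0$ alone.

*Proof:* The upper bound is Theorem 1. For the lower bound, let $\rho_t$ be the correlation of $x_t$ with $x_{t_0}$. Condition on the residuals $x_t-\rho_tx_{t_0}$, which are jointly independent of $x_{t_0}$.

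Fix $b'<b$. Changing $x_{t_0}$ by at most $2b'$ changes every $x_t$ by at most $2b'$, since $|\rho_t|\le1$. Apply the coupling of Lemma 3 at each time. By Hoeffding's inequality, the probability of more than $2l$ disagreements at some time is at most $Te^{-\alpha m}$ for large $m$, with $\alpha>0$ fixed. Hence (8) holds with $\beta\to1$, uniformly in the residuals. Let $b'\uparrow b$. ∎

In this model, temporal correlation therefore does not reduce the limiting cost at all, however strong it is.

### B. Vector States

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. There are finitely many sensor types. Type $j$ has $m_j$ sensors, with $m_j/m\to w_j>0$. Each of them reports $H_jx$ plus independent standard normal noise, where $H_j$ is a row vector.

The attacker replaces any $l$ readings, with $l/m\to\varepsilon$. The goal is to estimate $a^Tx$, for a given $a\neq0$, under squared error. We assume the sparse observability condition
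$$0<2\varepsilon<\min_{\delta\ne0}\sum_{j:H_j\delta\ne0}w_j .\tag{19}$$
Define
$$\Delta(\delta)=\sum_jw_j\big[2\Phi(|H_j\delta|/2)-1\big],\qquad D=\{\delta:\Delta(\delta)\le2\varepsilon\}.$$
By (19), the continuous function $\Delta$ increases strictly along every ray to a limit above $2\varepsilon$. Hence $D$ is compact, and it remains so if $\varepsilon$ is slightly increased.

Let $\delta^*$ maximize $a^T\delta$ over $D$, and put
$$b=\tfrac12a^T\delta^*,\qquad u=\frac{\delta^*}{2b},\qquad s_*^2=\frac1{u^T\Sigma^{-1}u},\qquad\phi=s_*^2\Sigma^{-1}u .$$
Let $h^*$ and $\kappa$ be given by Theorem 3 for the pair $(b,s_*)$.

*Theorem 6:* Under (19), the following statements hold.

1. $V(b,s_*)\le\liminf\mathcal C^*\le\limsup\mathcal C^*\le b^2$.
2. We have $\lim\mathcal C^*=V(b,s_*)$ provided that, for both signs,
$$|(a\pm\kappa\phi)^T\delta|\le2b(1\pm\kappa)\quad\text{for all }\delta\in D.\tag{20}$$
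3. Fix the $H_j$, the $w_j$ and $\Sigma$. For every $a$ outside a finite union of hyperplanes, (20) holds for all sufficiently small $\varepsilon$.

*Proof:* The argument has four steps.

1\) *Lower bound.* The variable $\xi=\phi^Tx$ is $\mathcal N(0,s_*^2)$ and is independent of $x-\xi u$. Condition on $x-\xi u$. Since $a^Tu=1$, the target is then $\xi$ plus a constant.

For two values of $\xi$ at distance at most $2b'<2b$, independent maximal couplings produce on average at most $m[\Delta(2b'u)+o(1)]$ disagreements. Since $\Delta(2b'u)<2\varepsilon$, Lemma 3 applies with $\beta\to1$. Let $b'\uparrow b$.

2\) *Minimum distance estimates.* Let $G_j$ be the empirical distribution function of the received readings of type $j$. Define
$$S(z)=\Big\{x':\sum_j\frac{m_j}m\sup_t|G_j(t)-\Phi(t-H_jx')|\le\frac lm+m^{-1/4}\Big\}.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that the empirical distribution function of $N$ i.i.d. samples deviates from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$. Changing $l_j$ readings of type $j$ moves $G_j$ by at most $l_j/m_j$. Hence, outside an event of probability $e^{-\Omega(\sqrt m)}$, we have $x\in S(z)$ for every admissible $z$.

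By the triangle inequality, any $x',x''\in S(z)$ satisfy $\Delta(x'-x'')\le2\varepsilon+o(1)$. Thus $x'-x''$ is within $o(1)$ of $D$, uniformly in $z$.

For a vector $\alpha$, let $M_\alpha(z)$ be the midpoint of the infimum and supremum of $\alpha^Tx'$ over $S(z)$, and let it be $0$ if $S(z)$ is empty. Outside the exceptional event,
$$|M_\alpha(z)-\alpha^Tx|\le\tfrac12\max_{\delta\in D}\alpha^T\delta+o(1).\tag{21}$$
We clip the final estimate to $[-m,m]$. This does not increase the error when $|a^Tx|\le m$. The exceptional event and the event $|a^Tx|>m$ then contribute $o(1)$ to the cost. Using $M_a$ as the estimate completes the proof of statement 1.

3\) *The periodic correction.* Assume (20) and define
$$\hat\xi=\frac{M_{a+\kappa\phi}-M_{a-\kappa\phi}}{2\kappa},\qquad\hat\chi=\frac{M_{a+\kappa\phi}+M_{a-\kappa\phi}}2,\qquad f=\hat\chi+h^*(\hat\xi).$$
Put $e=\hat\chi-a^Tx$ and $e'=\hat\xi-\xi$. By (20) and (21), $|e\pm\kappa e'|\le(1\pm\kappa)b+o(1)$. It follows that
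$$e+\kappa|e'-b|\le b+o(1),\qquad-e+\kappa|e'+b|\le b+o(1).$$
The error of $f$ is $e+h^*(\xi+e')$, and $h^*$ is $\kappa$-Lipschitz. The first inequality therefore bounds the error above by $b+h^*(\xi+b)+o(1)$. The second bounds its negative by $b-h^*(\xi-b)+o(1)$. Both bounds equal $r^*(\xi)+o(1)$, which proves statement 2.

4\) *Genericity.* By (19), the rows $H_j$ span $\mathbb R^d$. The hyperplanes $H_j\delta=0$ thus divide the space into finitely many pointed cones, and $\Delta$ is concave on each cone. Let $\delta_i(\varepsilon)$ be the points with $\Delta=2\varepsilon$ on the distinct extreme rays of these cones.

Suppose that $\delta=\sum_it_i\delta_i$ is a nonnegative combination within one cone, with $t=\sum_it_i>1$. Then $\Delta(\delta)>\Delta(\delta/t)\ge2\varepsilon$, so $\delta\notin D$. By symmetry, the convex hull of $D$ therefore equals that of the $\delta_i$.

As $\varepsilon\to0$, the points $\delta_i(\varepsilon)/\varepsilon$ converge to distinct nonzero limits $\delta_i^0$. For $a$ outside finitely many hyperplanes, $a^T\delta_i^0$ has a unique maximizer $i^*$. For small $\varepsilon$ we then have $\delta^*=\delta_{i^*}(\varepsilon)$, so $u$, $s_*$ and $\phi$ do not depend on $\varepsilon$. Meanwhile $b\to0$, and hence $\kappa\to0$. The functionals $a\pm\kappa\phi$ are thus also maximized at $\delta^*$ for small $\varepsilon$, with values $2b(1\pm\kappa)$. Since $D=-D$, this is (20). ∎

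*Remark 3:* Step 4 shows that finding $b$ and checking (20) involve only finitely many directions, each annihilated by $d-1$ independent rows $H_j$. These are directions of minimal support, like the sparse stealthy attacks studied in [19].

## VI. Numerical Examples

Let $x\sim\mathcal N(0,s^2)$ and use squared error. The condition $\sqrt kK\le1$ holds for $b/s$ up to about $1.03$. Table I compares (12) with $\min_a\mathbb E(|1-a||x|+|a|b)^2$, the limiting cost of the best multiple of the median. No proof above depends on these values.

| $b/s$ | 0.6 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|
| Median | 1 | 1 | 1 | 1 |
| Best multiple of the median | 1 | 1.000 | 0.972 | 0.899 |
| Optimal | 0.998 | 0.958 | 0.905 | 0.832 |

*Table I. Limiting cost divided by $b^2$.*

With unit state and noise variances, as in [1], the last column corresponds to $\varepsilon\approx0.341$. The optimal rule is then approximately
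$$\hat x=M-0.574\,\mathrm{sn}(1.616M),\qquad k\approx0.330.$$

## VII. Conclusion and Future Work

We have solved the secure estimation problem of [1] in the large-network limit, for log-concave priors, independent symmetric unimodal noises and symmetric convex costs. The median with a periodic correction is asymptotically optimal, and for a Gaussian prior the correction is explicit under both squared and absolute error. The same solution governs Gaussian processes under a moving attack and, for small attack fractions, generic linear functionals of Gaussian vectors.

Three cases remain outside these results. The first is $l=O(\sqrt m)$, which includes the three-sensor example of [1]. The second is the joint Euclidean error of a vector state. The third is a dynamic system whose attacked set cannot change over time.
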